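\documentclass[10pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opt}{\star}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Robust option portfolios]{Distributionally robust option portfolios: a sharp threshold in risk aversion for the Wasserstein sensitivity formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an agent who trades all European payoffs on $d$ assets and maximises expected utility in the worst model from a $p$-Wasserstein ball. With finitely many instruments, the sensitivity of her value to the radius is known to be a norm of the gradient of her optimal utility profile. We ask when this remains true with options. We assume a compact convex state space, and that the pricing density and the agent's relative or absolute risk aversion lie between positive constants. If $1<p<d/(d-1)$, the formula holds for every well-posed baseline model equivalent to the pricing measure. If $d/(d-1)<p<\infty$, it holds for every such model if and only if the utility $u$ is defined on the half-line and $x^{d/(d-1)}u'(x)$ is increasing up to a constant factor. For power utility this means relative risk aversion at most $d/(d-1)$. In these cases a small predicted loss also bounds the true loss, up to a constant independent of the model. When the condition fails, the predicted sensitivity can be arbitrarily small while the true loss is not of first order. Under further assumptions we also compute the sensitivities of the optimal payoff and of Davis' prices of untraded claims.
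\end{abstract}

\maketitle

\section{Introduction}

An agent who maximises expected utility needs a model $\P$, and she rarely trusts it fully. Ob{\l}\'oj and Wiesel \cite{OW} measure the cost of this distrust by letting nature choose any law within $p$-Wasserstein distance $\delta$ of $\P$. For a one-period portfolio of finitely many stocks they show that the value satisfies
\begin{equation}\label{eq:formula}
V'(0)=-\big(\E_\P\big[|\nabla (u\circ f^\opt)|^q\big]\big)^{1/q},\qquad \frac1p+\frac1q=1,
\end{equation}
where $f^\opt$ is the optimal terminal wealth as a function of the state. They also differentiate the optimal portfolio and the marginal utility price of Davis \cite{Davis}. The right-hand side of \eqref{eq:formula} is computed from the baseline alone, so it offers a practical test of model risk.

Davis' price tells the agent whether to buy or sell an option. If options are liquid, she will do so until her prices agree with the market, and her wealth can then be any function of the state, as in \cite{CM}. Model risk matters most here, since she can bet on every detail of her model. But the argument for \eqref{eq:formula} no longer applies. The payoff $f^\opt$ is as rough as the model, and holding it can give utility $-\infty$ at every positive radius.

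Our main result says when \eqref{eq:formula} is nevertheless valid for all models. We work on a compact convex subset of $\R^d$, with pricing density and risk aversion bounded above and below. The answer is governed by the number
$$d^*=\frac{d}{d-1}\qquad(d^*=\infty\text{ if }d=1).$$
For $1<p<d^*$ the formula always holds. For $d^*<p<\infty$ it holds for all models exactly when relative risk aversion is at most $d^*$, in an averaged sense. The same condition decides whether a small predicted loss guarantees a comparably small true loss, uniformly over models. Above the threshold the test can certify a badly overfitted model as safe. This already happens for three assets, $p=2$ and relative risk aversion two.

The result also concerns optimal transport. The Wasserstein slope of the energy $\int\rho^m/(m-1)$ is classically identified with a Fisher information under McCann's condition $m\ge1-1/d$. In our setting, and for $m>0$, this identification holds at all positive densities of finite energy if and only if $m\ge 1-1/d$ or $p<d^*$. Our proofs do not use displacement convexity.

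Section \ref{sec:base} introduces the baseline problems and section \ref{sec:lit} discusses earlier work. Section \ref{sec:summary} summarises the results, and section \ref{sec:ex} gives examples. Precise statements and proofs follow, for investment in section \ref{sec:eum} and for pricing in section \ref{sec:davis}.

\section{The baseline investment and pricing problems}\label{sec:base}

The vector $X$ of discounted price changes takes values in $\cS\subset\R^d$. Every payoff $f(X)$ is traded, at price $\E_\Q[f]$.

\begin{assumption}[Standing Assumption]\label{ass}
The set $\cS$ is compact and convex with non-empty interior. The probability measure $\Q$ has a Lebesgue density on $\cS$ lying between two positive constants. The utility $u:\cD\to\R$ is $C^2$ with $u'>0$. With $R_u=-u''/u'$, either $\cD=(0,\infty)$ and $xR_u(x)$ lies between two positive constants, or $\cD=\R$ and $R_u$ does. The initial capital is $x_0\in\cD$, and $1<p<\infty$.
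\end{assumption}

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on these data, and $A\asymp B$ if also $B\lesssim A$. Sobolev spaces and the norms $\|\cdot\|_q$ refer to Lebesgue measure on the interior of $\cS$.

\subsection{Optimal investment}
Extend $u$ monotonically to $[\inf\cD,\infty]$. Let $\cA$ be the set of $\Q$-integrable Borel functions $f:\cS\to[\inf\cD,\infty]$ with $\E_\Q[f]\le x_0$. An expectation with non-integrable negative part is $-\infty$.

Let $J:(0,\infty)\to\cD$ be the inverse of $1/u'$, and put
$$\tau(s)=sJ'(s)=\frac1{R_u(J(s))},\qquad U(s)=\sup_{x\in\cD}\,(su(x)-x),\qquad H=U'=u\circ J.$$
Then $U(s)=sH(s)-J(s)$ and $H'(s)=\tau(s)/s^2$. If $\cD=(0,\infty)$, then $\tau\asymp J$ and $\log J$ is Lipschitz in $\log s$. If $\cD=\R$, then $\tau\asymp1$. In both cases
\begin{equation}\label{eq:doubling}
\tau(s)\asymp\tau(t)\qquad\text{whenever }1/4\le s/t\le4.
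\end{equation}

\begin{definition}
A \emph{baseline} is a probability measure $\P=\rho\,\Q$ with $\rho>0$, $J(\rho)\in L^1(\Q)$ and $H(\rho)\in L^1(\P)$.
\end{definition}

Positivity of $\rho$ excludes arbitrage, and the integrability conditions make the classical problem well posed. They are unchanged if $\rho$ is multiplied by a constant inside $J$ and $H$. No regularity of $\rho$ is assumed.

For any positive probability density $\rho$, any $f\in\cA$ and $y>0$,
\begin{equation}\label{eq:weak}
\E_\Q[\rho\, u(f)]\le v(y,\rho):=yx_0+y\,\E_\Q[U(\rho/y)].
\end{equation}
For a baseline, $v$ is finite, $\partial_yv=x_0-\E_\Q[J(\rho/y)]$ and $\partial_y^2v=\E_\Q[\tau(\rho/y)]/y$. Hence $v(\cdot,\rho)$ has a unique minimiser $y^\opt$. The optimal payoff and the value are
$$f^\opt=J(\rho/y^\opt),\qquad V(0)=v(y^\opt,\rho),$$
and $y^\opt=\E_\P[u'(f^\opt)]$ is the marginal value of money.

\subsection{Marginal utility price}\label{sec:basedavis}
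Claims on $X$ alone are priced by the market. To obtain a pricing problem we add an untraded factor $Y$ with values in a compact set $\mathcal Y\subset\R^k$. Let $\bar\P$ be a law of $(X,Y)$ with first marginal $\P$. Davis' price of a continuous claim $g(X,Y)$ is
$$\hat p(0)=\E_{\bar\P}\big[g(X,Y)/\rho(X)\big]=\E_\Q[G(X,X)],\qquad G(z,x):=\int g(z,y)\,\bar\P(dy\mid x).$$

\section{Sensitivities to model uncertainty and their geometry}\label{sec:lit}

Formula \eqref{eq:formula} comes from the general result of Bartl, Drapeau, Ob{\l}\'oj and Wiesel \cite{BDOW}, which concerns finite dimensional decisions and smooth objectives. Dynamic versions use adapted distances or perturbations of drift and volatility \cite{BW,JO,BNP}. Martingale constraints and semi-static hedges are treated in \cite{ST}, and higher order terms in \cite{Sau}. These works give sufficient conditions for an expansion. We look for a necessary and sufficient condition on preferences, in the spirit of the asymptotic elasticity condition of Kramkov and Schachermayer \cite{KS}. Two-sided bounds on relative risk aversion are customary in sensitivity analysis, see \cite{KSi}.

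Schied \cite{Schied} solves robust investment problems in complete markets through least favourable measures. Pesenti and Jaimungal \cite{PJ} use a Wasserstein ball in a different role, as a constraint on the law of terminal wealth.

By \eqref{eq:weak}, nature minimises an internal energy $\E_\Q[U(\rho/y)]$ over a Wasserstein ball. This is a constrained form of one step of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}, and the payoff plays the role of the pressure. The closest earlier results are therefore in optimal transport. If $\Q$ is uniform and $xR_u(x)\le d^*$ for all $x>0$, the energy is displacement convex in the sense of McCann \cite{McC}. Its slope is then identified as in Ambrosio, Gigli and Savar\'e \cite[Section 10.4]{AGS}, and the resulting bound is an HWI inequality \cite{OV}. Caillet and Santambrogio \cite{CS} construct gradient flows without displacement convexity, using a chain rule along curves. We are not aware of an earlier characterisation of the energies whose slope is the Fisher information at every density.

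We borrow several classical tools. The integral identity in Theorem \ref{thm:structure} is a version of De Giorgi's variational interpolation \cite[Section 3.1]{AGS}. The pointwise bounds by maximal functions go back to Hedberg \cite{Hed}, see also \cite{Haj}. We also use Maz'ya's dyadic truncation \cite{Maz} and the splitting from the Marcinkiewicz interpolation theorem \cite{Stein}.

\section{The robust problem: summary of the main results}\label{sec:summary}

Let $B_\delta(\P)$ be the set of probability measures on $\cS$ within $p$-Wasserstein distance $\delta$ of the baseline $\P$. The robust value is
$$V(\delta)=\sup_{f\in\cA}\ \inf_{\nu\in B_\delta(\P)}\E_\nu[u(f)].$$

\subsection{The value}
To give \eqref{eq:formula} a meaning for every baseline, let $\Psi$ be a primitive of $(u')^{1/p}$. If $\Psi(f^\opt)\in W^{1,q}$, put $\xi=u'(f^\opt)^{1/q}\,\nabla[\Psi(f^\opt)]$. By the chain rule, $\xi=\nabla(u\circ f^\opt)$ when $f^\opt$ is smooth. Define
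\begin{equation}\label{eq:ups}
\Upsilon(\P)=\big(\E_\P[|\xi|^q]\big)^{1/q}=\big(y^\opt\,\E_\Q\big[|\nabla[\Psi(f^\opt)]|^q\big]\big)^{1/q},
\end{equation}
and $\Upsilon(\P)=\infty$ if $\Psi(f^\opt)\notin W^{1,q}$. Formula \eqref{eq:formula} now reads $V'(0)=-\Upsilon(\P)$.

Theorem \ref{thm:structure} shows that $\Upsilon(\P)$ never overstates the sensitivity. Theorem \ref{thm:main} decides when it can understate it. Call a positive function $F$ \emph{almost increasing} if $F(x)\le CF(z)$ for some $C$ and all $x\le z$. For $p>d^*$ the decisive condition is
\begin{equation}\label{eq:M}\tag{M}
\cD=(0,\infty)\quad\text{and}\quad x\mapsto x^{d^*}u'(x)\text{ is almost increasing.}
\end{equation}
On the half-line this is equivalent to $\sup_{x<z}\int_x^z(tR_u(t)-d^*)\,dt/t<\infty$.

The mechanism is as follows. Suppose the model puts noticeable probability on many tiny sets which are cheap to bet on. A very risk averse agent is nearly satiated there, so these bets contribute little to the gradient of her utility. Yet nature destroys their value by moving mass a short distance.

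\subsection{The payoff and marginal utility prices}
Under our sufficient conditions for \eqref{eq:formula}, and if $0<\Upsilon(\P)<\infty$, nature moves $X$ to $X-\delta T(X)+o(\delta)$, where
$$T=|\xi|^{q-2}\xi\big/\,\Upsilon(\P)^{q-1}.$$
Theorem \ref{thm:payoff} proves this, and differentiates the payoff when $\rho$ is bounded above and below and $u$ is $C^3$. If $\E_\P[u'(f^\opt)^q]<\infty$ and $G$ is continuously differentiable in its second argument, Theorem \ref{thm:davis} gives
$$\hat p'(0)=\E_\Q\big[\langle\nabla_2G(X,X),T(X)\rangle\big].$$
So uncertainty acts on prices only through the dependence between traded and untraded risks.

We do not treat $p=\infty$ or general unbounded state spaces. At $p=d^*$ we classify only power and exponential utilities.

\section{Examples}\label{sec:ex}

\subsection{Power and exponential utility}
Let $u'(x)=x^{-\gamma}$ with $\gamma>0$. By Theorem \ref{thm:main}, formula \eqref{eq:formula} holds for every baseline if and only if $\gamma\le d^*$ or $p<d^*$. For $p=2$ this allows every $\gamma$ with one asset, $\gamma\le2$ with two, and $\gamma\le3/2$ with three. For exponential utility the formula holds for every baseline if and only if $p<d^*$.

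For $u=\log$ we have $V(0)=\log x_0+\E_\Q[\rho\log\rho]$ and $\Upsilon(\P)^q=\E_\P[|\nabla\log\rho|^q]$. For $u(x)=x^{1-\gamma}/(1-\gamma)$ and $m=1/\gamma$ we have $V(0)=u(x_0)\,\E_\Q[\rho^m]^\gamma$. This is a smooth increasing function of $\E_\Q[\rho^m]/(m-1)$, which gives the statement about slopes in the introduction.

\subsection{An overfitted model}
Let $\Q$ be uniform on $[0,1]^3$, $p=2$, $u(x)=-1/x$ and $x_0=1$. Divide the cube into $N^3$ equal subcubes with centres $x_i$. Let $\chi$ be the probability density proportional to $((1-|x|^2)^+)^{12}$. For $h<1/(2N)$ consider a mixture of $\Q$ and a kernel density,
$$\rho(x)=\frac12+\frac1{2(Nh)^3}\sum_i\chi\Big(\frac{x-x_i}h\Big).$$
Since $|\nabla\chi|\lesssim\chi^{11/12}$, we have $|\nabla\log\rho|\lesssim h^{-1}(Nh)^{-1/4}$, and this gradient vanishes outside a set of volume $\lesssim(Nh)^3$. As $h\to0$,
$$\Upsilon(\P)^2\le\tfrac14\|\nabla\log\rho\|_2^2\lesssim N^{5/2}h^{1/2}\to0,\qquad V(0)=-\E_\Q[\sqrt\rho]^2\to-\tfrac12.$$
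However $W_2(\P,\Q)\le\sqrt3/N$, so $V(\sqrt3/N)=u(x_0)=-1$. The formula predicts almost no loss, while an arbitrarily small radius removes all gains from trade.

\subsection{Normal model}
This example lies outside Assumption \ref{ass}, and we argue directly. Let $\P=\mathcal N(\mu,\sigma^2)$ with $\mu>0$, $\Q=\mathcal N(0,\sigma^2)$, $u(x)=-e^{-x}$ and $x_0=0$. Then $f^\opt(x)=\pi x$ with $\pi=\mu/\sigma^2$. If only the stock is traded, $V'(0)=-\infty$ for every $p<\infty$, see \cite[Section 5.3]{OW}. With options,
$$V'(0)=-\Upsilon(\P)=-\frac{\mu}{\sigma^2}\exp\Big(\frac{(q-2)\mu^2}{2\sigma^2}\Big),$$
which is the value obtained there formally by modifying $u$.

Indeed, let $L=\frac{p-1}2\log(1/\delta)$. The put which floors $f^\opt$ at $-L$ costs $o(\delta)$. For $\phi=u(f^\opt\vee(-L))$ and $r>0$,
$$\phi(x)-\phi(z)\le\pi e^{-\pi x}e^{\pi r}|x-z|+e^L1_{\{|x-z|>r\}}.$$
So $V(0)-V(\delta)\le e^{\pi r}\Upsilon(\P)\delta+r^{-p}\delta^{(p+1)/2}+o(\delta)$. Conversely, for $\zeta\in C_c^\infty(\R)$ the density of $X-t\zeta(X)$ differs from that of $X$ by $O(t)$, and only on a compact set. Expanding $U$ in \eqref{eq:weak} gives
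$$V\big(t\|\zeta\|_{L^p(\P)}\big)\le V(0)-t\,\E_\P[\xi\zeta]+O(t^2).$$
Letting $r\to0$ and optimising over $\zeta$ proves the claim.

\section{Robust expected utility maximisation with options}\label{sec:eum}

Between an absolutely continuous law on $\cS$ and any other law on $\cS$, the $W_p$-optimal coupling is unique and is given by a map \cite{GM}. We regard such maps as random variables on $(\cS,\P)$, write $X$ for the identity, and write $\E$ for $\E_\P$.

\subsection{The worst-case model}

\begin{theorem}\label{thm:structure}
Let Assumption \ref{ass} hold, let $\P$ be a baseline and let $\delta>0$.
\begin{enumerate}[(i)]
\item There is an optimal payoff $f_\delta$, unique up to $\Q$-null sets. It is the classical optimal payoff of a baseline $\P_\delta=\rho_\delta\Q\in B_\delta(\P)$, whose classical value is $V(\delta)$. We write $f_\delta=J(\rho_\delta/y_\delta)$.
\item We have $\E_\Q[\psi(\rho_\delta)]\le\E_\Q[\psi(\rho)]$ for all convex $\psi:(0,\infty)\to\R$. As $\delta\to0$, $\rho_\delta\to\rho$ in $L^1(\Q)$ and $y_\delta\to y^\opt$.
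\item We have $V(0)-V(\delta)=\int_0^\delta\Upsilon(\P_t)\,dt$ and $\liminf_{t\to0}\Upsilon(\P_t)\ge\Upsilon(\P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: A continuous maximiser.} Let $u_+=u(\infty)$ and $h=u^{-1}$. If $u$ is bounded below, extend $h$ by zero to the left. Then $h$ is non-decreasing, convex and $C^1$ on $(-\infty,u_+)$. Let
$$\cK=\{\phi\in C(\cS):\ \phi\le u_+,\ \E_\Q[h(\phi)]\le x_0\},\qquad \phi^\lambda(x)=\min_{z\in\cS}\big(\phi(z)+\lambda|x-z|^p\big).$$
For continuous $\phi$, the duality theorem of \cite{BM,GK} states that
$$\min_{\nu\in B_\delta(\P)}\E_\nu[\phi]=\sup_{\lambda\ge0}D(\phi,\lambda),\qquad D(\phi,\lambda):=\E[\phi^\lambda]-\lambda\delta^p.$$
Take a maximising sequence for $D$ on $\cK\times[0,\infty)$. Replace each $\phi$ by $z\mapsto\max_x(\phi^\lambda(x)-\lambda|x-z|^p)$, which is at most $\phi$ and has the same transform $\phi^\lambda$. Since
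$$D(\phi,\lambda)\le\E[\phi]-\lambda\delta^p\le V(0)-\lambda\delta^p,$$
both $\lambda$ and $\E[\phi]$ stay bounded. The functions are therefore uniformly Lipschitz and bounded. The Arzel\`a--Ascoli theorem and Fatou's lemma give a maximiser $(\phi_\delta,\lambda_\delta)$ with $\phi_\delta$ Lipschitz. Denote the maximum by $D^\opt$.

\textit{Step 2: Nature's response.} By the minimax theorem \cite{Fan} there is $\nu\in B_\delta(\P)$ with
\begin{equation}\label{eq:saddle}
\sup_{\phi\in\cK}\E_\nu[\phi]\le D^\opt.
\end{equation}
Take any such $\nu$, and let $Z_\delta$ be the optimal map from $\P$ to $\nu$. Then
$$D^\opt\le\E\big[\phi_\delta(Z_\delta)+\lambda_\delta|X-Z_\delta|^p\big]-\lambda_\delta\delta^p\le\E_\nu[\phi_\delta]\le D^\opt.$$
Hence $\phi_\delta$ maximises $\E_\nu[\phi]$ on $\cK$, and
\begin{equation}\label{eq:slack}
Z_\delta\text{ minimises }\phi_\delta+\lambda_\delta|X-\cdot|^p\text{ a.s.},\qquad \lambda_\delta\big(\delta-W_p(\P,\nu)\big)=0.
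\end{equation}
In particular $\phi_\delta(Z_\delta)\le\phi_\delta(X)$. The set $\{\phi_\delta=u_+\}$ is $\Q$-null by the budget constraint, hence $\P$-null, hence $\nu$-null.

The budget constraint is strictly satisfied by some constant function, so it has a Lagrange multiplier $y_\delta\ge0$. Variations compactly supported in $\{\phi_\delta<u_+\}$ give $\nu=\rho_\delta\Q$ with $\rho_\delta=y_\delta h'(\phi_\delta)$. Thus $y_\delta>0$ and the constraint binds. As $y_\delta$ is fixed by normalisation, \eqref{eq:saddle} determines $\nu$ uniquely. We call it $\P_\delta$.

The set $A=\{\rho_\delta>t\}$ is a superlevel set of $\phi_\delta$, so $\P_\delta(A)\le\P(A)$. Therefore
$$\E_\Q[(\rho_\delta-t)^+]=\P_\delta(A)-t\Q(A)\le\E_\Q[(\rho-t)^+].$$
The means agree, so $\rho_\delta$ is below $\rho$ in convex order. In particular $t\,\Q(\rho_\delta=0)\le\E_\Q[(t-\rho)^+]=o(t)$ as $t\to0$, so $\rho_\delta>0$ a.e.

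It follows that $f_\delta:=h(\phi_\delta)$ satisfies $u(f_\delta)=\phi_\delta$ and $f_\delta=J(\rho_\delta/y_\delta)$ a.e., and that $\P_\delta$ is a baseline. By \eqref{eq:weak}, $D^\opt\le V(\delta)\le v(y_\delta,\rho_\delta)=D^\opt$. Every robust optimiser is optimal under $\P_\delta$, and strict concavity gives uniqueness.

\textit{Step 3: Convergence.} By the convex order, the $\rho_\delta$ are uniformly integrable, so they converge to $\rho$ weakly in $L^1(\Q)$. With $\psi(s)=\sqrt{1+s^2}$,
$$0\le\E_\Q\big[\psi(\rho_\delta)-\psi(\rho)-\psi'(\rho)(\rho_\delta-\rho)\big]\le-\E_\Q\big[\psi'(\rho)(\rho_\delta-\rho)\big]\to0.$$
Strict convexity gives convergence in measure, and hence in $L^1(\Q)$. The convex order and Fatou's lemma then give $v(y,\rho_\delta)\to v(y,\rho)$ for each $y$. These functions are convex in $y$ and the limit has a unique minimiser. Thus $y_\delta\to y^\opt$ and $V(\delta)\to V(0)$.

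\textit{Step 4: The integral identity.} Step 1 gives $V(s)\ge V(t)-\lambda_t(s^p-t^p)$ for $s,t>0$. So $V$ is a convex function of $\delta^p$, and $-V'(t)=p\lambda_tt^{p-1}$ for a.e.\ $t$. Almost surely $Z_t$ is an interior point at which $\phi_t$ is differentiable. By \eqref{eq:slack},
$$|\nabla\phi_t(Z_t)|=p\lambda_t|X-Z_t|^{p-1},\qquad \|\nabla\phi_t\|_{L^q(\P_t)}=p\lambda_tt^{p-1}.$$
We use the following consequence of Poincar\'e's inequality twice: if functions in $W^{1,q}$ have gradients bounded in $L^q$ and converge in measure to a finite limit, then they converge weakly in $W^{1,q}$. Applied to the truncations of $\Psi(f_t)$, which are Lipschitz functions of $\phi_t$, it gives
\begin{equation}\label{eq:lambda}
\Upsilon(\P_t)=p\lambda_tt^{p-1}.
\end{equation}
This proves the identity in (iii). Applied to $\Psi(f_t)\to\Psi(f^\opt)$, together with \eqref{eq:ups} and weak lower semicontinuity, it gives the inequality in (iii).
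\end{proof}

\subsection{The value function and its sensitivity}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and consider the following statements.
\begin{enumerate}[(a)]
\item For every baseline, $V'(0)=-\Upsilon(\P)$.
\item There are $c,C>0$ such that, for every baseline and every $\delta>0$ with $\delta\,\Upsilon(\P)\le c\,y^\opt$, we have $V(0)-V(\delta)\le C\delta\,\Upsilon(\P)$.
\end{enumerate}
Then:
\begin{enumerate}[(i)]
\item If $p<d^*$, both (a) and (b) hold.
\item If $p>d^*$, each of (a) and (b) is equivalent to \eqref{eq:M}. If \eqref{eq:M} fails, there are baselines with $\Upsilon(\P)$ arbitrarily small and
\begin{equation}\label{eq:blowup}
\limsup_{\delta\to0}\frac{V(0)-V(\delta)}\delta=\infty.
\end{equation}
\item If $p=d^*$ and $u'(x)=x^{-\gamma}$, then (a) holds if and only if $\gamma\le d^*$. For $\gamma>d^*$, and for exponential utility, there are baselines as in (ii).
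\item For any $p$ and $u$, we have $V'(0)=-\Upsilon(\P)$ whenever $\rho$ lies between two positive constants.
\end{enumerate}
\end{theorem}

The restriction in (b) says that the predicted loss, measured in money, is at most $c$. We first prove a transport inequality, then the positive assertions, and then the negative ones.

\subsection{A transport inequality}
Let $r\in2^{\mathbb Z}$ with $r\le2\operatorname{diam}\cS$, and let $K$ be a half-open dyadic cube of side $r$ which meets $\cS$. The set $K^*=\cS\cap3K$ is convex and $|K^*|\asymp r^d$. Say that $(x,z)\in\cS^2$ has \emph{type} $K$ if $x\in K$ and $r/2<|x-z|\le r$. Every pair of distinct points has exactly one type. Put
$$I_KF(x)=\int_{K^*}F(x')\,|x-x'|^{1-d}\,dx'.$$
For $w\in W^{1,q}$, the deviation of $w$ from its mean on $K^*$ is a.e.\ bounded by a constant times $I_K|\nabla w|$, see \cite[Lemma 7.16]{GT}. So for pairs of type $K$, with $x$ and $z$ outside a null set,
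\begin{equation}\label{eq:riesz}
|w(x)-w(z)|\lesssim I_K|\nabla w|(x)+I_K|\nabla w|(z).
\end{equation}
Let $M$ be the Hardy--Littlewood maximal operator, with functions extended by zero outside $\cS$. The part of $I_KF(x)$ where $|x-x'|\le t$ is $\lesssim tMF(x)$. In particular
\begin{equation}\label{eq:haj}
|w(x)-w(z)|\lesssim|x-z|\,\big(M|\nabla w|(x)+M|\nabla w|(z)\big).
\end{equation}

The next lemma limits how thinly mass can be spread if it has to cross a barrier.

\begin{lemma}\label{lem:key}
Let $d\ge2$, and let $n\ge d$ be a real number with $n>q$. Let $\Gamma$ be a measure on $\cS^2$ whose marginals have Lebesgue densities at most one, and let $\nu$ be the density of the second marginal. If $w\in W^{1,q}$ satisfies $w(x)-w(z)\ge1$ for $\Gamma$-a.e.\ $(x,z)$, then
$$\int_\cS\nu^{1-1/n}\,dz\le C\,\|\nabla w\|_q\Big(\int|x-z|^p\,d\Gamma\Big)^{1/p},$$
where $C$ depends only on $\cS$, $p$ and $n$.
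\end{lemma}

\begin{proof}
Constants may here depend on $n$. For fixed $1\le s<n$ and $c>0$, and all $F\ge0$, we claim that
\begin{equation}\label{eq:hls}
\big|\{x\in K^*:I_KF(x)>c\}\big|\lesssim r^d\Big(r^{s-d}\int_{K^*}F^s\Big)^{n/(n-s)}.
\end{equation}
This is trivial if the bracket exceeds one. For $1\le s'<d$, the weak-type Hardy--Littlewood--Sobolev inequality \cite[Chapter V]{Stein} bounds the left-hand side by a constant times $(\int_{K^*}F^{s'})^{d/(d-s')}$. If $s'\le s$, H\"older's inequality then gives \eqref{eq:hls} with exponent $s'd/(s(d-s'))$. This exponent is at least $n/(n-s)$ if we take $s'=s$ when $s<d$, and $s'$ close to $d$ otherwise. The claim follows.

Fix $s\in(q,n)$ and $\lambda>0$, and put $L_r=\lambda r^{p-1}$ and $F=|\nabla w|$. Let $m_K$ be the $\Gamma$-mass of the pairs of type $K$, and $\nu_K$ the density of their second marginal. Split $F$ at height $L_r$. By \eqref{eq:riesz}, one of the two parts has potential above a fixed constant at $x$ or at $z$. Both marginals have density at most one, so \eqref{eq:hls} shows that $\mu:=m_K/r^d$ satisfies $\mu\lesssim\mu_1+\mu_2$, where
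$$\mu_1=\Big(r^{1-d}\int_{K^*}F1_{\{F>L_r\}}\Big)^{\frac n{n-1}},\qquad \mu_2=\Big(r^{s-d}\int_{K^*}F^s1_{\{F\le L_r\}}\Big)^{\frac n{n-s}}.$$
With $t=(\lambda r^p)^{-n}$ we have
$$\mu^{1-1/n}\le\lambda r^p\mu+(\mu\wedge t)^{1-1/n}\lesssim\lambda r^p\mu+\mu_1^{1-1/n}+t^{(s-1)/n}\mu_2^{1-s/n}.$$
As $\nu_K$ is supported in $K^*$, H\"older's inequality gives
$$\int\nu_K^{1-1/n}\lesssim r^d\mu^{1-1/n}\lesssim\lambda r^pm_K+r\int_{K^*}\Big(F1_{\{F>L_r\}}+L_r^{1-s}F^s1_{\{F\le L_r\}}\Big).$$
We sum over all $K$. The function $x^{1-1/n}$ is subadditive, the sets $K^*$ of a given size have bounded overlap, and $r=\lambda^{1-q}L_r^{q-1}$. Hence
$$\int\nu^{1-1/n}\lesssim\lambda\int|x-z|^p\,d\Gamma+\lamb{}^{1-q}\int_\cS\Big(F\sum_{L_r<F}L_r^{q-1}+F^s\sum_{L_r\ge F}L_r^{q-s}\Big).$$
Both sums are geometric and $1<q<s$, so the last integrand is $\lesssim F^q$. Optimising over $\lambda$ concludes the proof.
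\end{proof}

\subsection{Proof of the positive assertions}

\begin{proof}[Proof of Theorem \ref{thm:main}, positive assertions]
By Theorem \ref{thm:structure}(iii), we only need upper bounds on the loss, and we may assume $\Upsilon:=\Upsilon(\P)<\infty$. Put $\Phi=\Psi\circ J$, so that $\Phi'(s)=s^{1/q}H'(s)$. Write
$$a=\rho/y^\opt,\qquad b=\rho_\delta/y^\opt,\qquad w=\Phi(a),\qquad Z=Z_\delta,\qquad \ell=|X-Z|.$$
Then $\Upsilon^q\asymp y^\opt\|\nabla w\|_q^q$ and $\E[\ell^p]\le\delta^p$.

\textit{Step 1: A bound on the loss.} For $s,t>0$,
$$U(s)-U(t)\le sH(s)-t\int_0^1H(s\vee\theta t)\,d\theta.$$
For $t\le s$ this is convexity, and for $t>s$ it is an equality. Apply it with $s=a/\kappa$ and $t=b/\kappa$, where $\kappa\in[1/2,2]$. All terms are $\Q$-integrable because $\P$ and $\P_\delta$ are baselines. With $k_\theta=a(Z)\vee\theta b(Z)$ we obtain
\begin{equation}\label{eq:loss}
v(\kappa y^\opt,\rho)-v(\kappa y^\opt,\rho_\delta)\le\E[\Delta],\qquad \Delta:=\int_0^1\big[H(a(X)/\kappa)-H(k_\theta/\kappa)\big]\,d\theta.
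\end{equation}
By \eqref{eq:doubling} and $H'(s)=s^{-1/q}\Phi'(s)$,
\begin{equation}\label{eq:Delta}
\Delta^+\lesssim\int_0^1\big(H(a(X))-H(k_\theta)\big)^+d\theta\le\big(w(X)-w(Z)\big)^+\int_0^1k_\theta^{-1/q}\,d\theta.
\end{equation}
The last integral is at most $a(Z)^{-1/q}$, and also at most $p\,b(Z)^{-1/q}$.

\textit{Step 2: Pointwise domination.} We find an event $A$ and a function $\eta\ge0$, the latter independent of $\delta$ and with $\|\eta\|_q\lesssim\|\nabla w\|_q$, such that
\begin{equation}\label{eq:dom}
\Delta^+1_A\le C\ell\,\Xi,\qquad \Xi:=a(X)^{-1/q}\eta(X)+b(Z)^{-1/q}\eta(Z).
\end{equation}

Suppose first that $p<d^*$, that is $q>d$. Fix $s\in(d,q)$ and let $\eta=(M|\nabla w|^s)^{1/s}$. H\"older's inequality in \eqref{eq:riesz} gives $|w(X)-w(Z)|\lesssim\ell\,\eta(Z)$. So \eqref{eq:dom} holds with $A=\cS$, and $C$ does not depend on $\P$.

In all other cases let $\eta=M|\nabla w|$. By \eqref{eq:haj} and \eqref{eq:Delta}, the bound \eqref{eq:dom} holds on $\{a(X)\le\Lambda a(Z)\}$ for any $\Lambda\ge1$, with $C\lesssim\Lambda^{1/q}$. Under the hypothesis of (iv) we can therefore take $A=\cS$.

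Next let $u'(x)=x^{-\gamma}$ with $\gamma=p=d^*$. Then $q=d$, and $w=\gamma^{-1}\log a$ up to a constant. Suppose $j:=w(X)-w(Z)>0$, and put $t=\ell\,(a(Z)/a(X))^{1/d}$. Split the potential at $X$ in \eqref{eq:riesz} at distance $t$, and use H\"older's inequality on the outer part. As $\log(\ell/t)=\gamma j/d$, this gives
$$j\lesssim t\,\eta(X)+\|\nabla w\|_d\,(1+j)^{1-1/d}+\ell\,\eta(Z).$$
If $j$ exceeds a constant depending on $\P$, the middle term is absorbed on the left, and \eqref{eq:Delta} yields \eqref{eq:dom}. Otherwise $a(X)/a(Z)$ is bounded. So we can again take $A=\cS$, with $C$ depending on $\P$.

Two cases remain: $p>d^*$ with \eqref{eq:M}, and $p=d^*$ with $\gamma<d^*$. In these we take $A=\{a(X)\le4a(Z)\}$, and $C$ does not depend on $\P$.

Since $X$ and $Z$ have $\Q$-densities $y^\opt a$ and $y^\opt b$, we always have $\E[\Xi^q]\lesssim\Upsilon^q$. Moreover $\Xi^q$ is uniformly integrable in $\delta$. Indeed,
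$$\E\Big[\frac{\eta(Z)^q}{b(Z)}1_{\{\eta(Z)^q>Lb(Z)\}}\Big]=y^\opt\,\E_\Q\big[\eta^q1_{\{\eta^q>Lb\}}\big],$$
and the convex order gives $\Q(b<t)\le\E_\Q[(2-a/t)^+]$, which tends to zero with $t$.

\textit{Step 3: The complement of $A$.} In the two remaining cases we show that
\begin{equation}\label{eq:bad}
\E[\Delta^+1_{A^c}]\lesssim\delta\Upsilon,\qquad\text{and}\qquad\E[\Delta^+1_{A^c}]=o(\delta)\ \text{ for fixed }\P,
\end{equation}
uniformly in $\kappa$. There is $n\ge d$ with $n>q$ such that
$$\omega(s):=s^{1/n-1}\tau(s)$$
is almost increasing. In the first case take $n=d$, since then $\omega(s)\asymp(x^{d^*}u'(x))^{1-1/d}$ for $x=J(s)$. In the second case $\tau(s)=s^{1/\gamma}/\gamma$, and we take $n$ slightly larger than $d$. Note that
\begin{equation}\label{eq:omega}
sH'(s)=\omega(s)s^{-1/n},\qquad s\Phi'(s)=\omega(s)s^{1/q-1/n}.
\end{equation}

For $j\in\mathbb Z$ let $A_j=A^c\cap\{2^j\le a(X)<2^{j+1}\}$ and $\delta_j^p=\E[\ell^p1_{A_j}]$. Put $\chi_j=1\wedge(2^{j+1}/b)$. The first integrand in \eqref{eq:Delta} vanishes on $A_j$ for $\theta>\chi_j(Z)$. By \eqref{eq:omega} it is always $\lesssim\omega(2^j)k_\theta^{-1/n}$ there. Hence
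$$\Delta^+\lesssim\omega(2^j)\,\chi_j(Z)\,\big(\chi_j(Z)b(Z)\big)^{-1/n}\qquad\text{on }A_j.$$
Let $C_0$ be twice the upper bound on the density of $\Q$, and define
$$\Gamma_j(B)=\frac{\E\big[\chi_j(Z)1_{A_j}1_B(X,Z)\big]}{C_0\,y^\opt2^j}.$$
Both marginals of $\Gamma_j$ have Lebesgue density at most one, and the second density satisfies $\nu_j\le2^{-j-1}\chi_jb$. Therefore
\begin{equation}\label{eq:level}
\E[\Delta^+1_{A_j}]\lesssim y^\opt\,\omega(2^j)\,2^{j(1-1/n)}\int\nu_j^{1-1/n}.
\end{equation}

Let $h_j=\Phi(2^j)-\Phi(2^{j-1})\asymp\omega(2^j)2^{j(1/q-1/n)}$, and
$$w_j=1\wedge\frac{(w-\Phi(2^{j-1}))^+}{h_j},\qquad e_j=\int_{\{2^{j-1}<a<2^j\}}|\nabla w|^q.$$
On $A_j$ we have $w_j(X)=1$ and $w_j(Z)=0$. Lemma \ref{lem:key} gives
$$\int\nu_j^{1-1/n}\lesssim h_j^{-1}e_j^{1/q}\,(y^\opt2^j)^{-1/p}\,\delta_j.$$
On inserting this into \eqref{eq:level}, the factors $\omega(2^j)$ and the powers of $2^j$ cancel. We obtain $\E[\Delta^+1_{A_j}]\lesssim(y^\opt e_j)^{1/q}\delta_j$. H\"older's inequality in $j$ proves the first part of \eqref{eq:bad}.

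It also shows that the levels $|j|>j_0$ contribute $\lesssim\delta(y^\opt\sum_{|j|>j_0}e_j)^{1/q}$. So for the second part it suffices to prove that $\int\nu_j^{1-1/n}=o(\delta)$ for fixed $j$.

Given $\eps>0$, choose a Lipschitz function $\tilde w$ with $\|\nabla(w_j-\tilde w)\|_q\le\eps$. Choose $r_0>0$ such that $\tilde w$ varies by at most $1/2$ over distances up to $r_0$. On the part of $\Gamma_j$ where $|x-z|\le r_0$, Lemma \ref{lem:key} applies to $2(w_j-\tilde w)$ and gives a contribution $O(\eps\delta)$. The other part has mass $O(\delta^p/r_0^p)$. By H\"older's inequality it contributes $O((\delta/r_0)^{p(1-1/n)})$, which is $o(\delta)$ because $n>q$. This proves \eqref{eq:bad}.

\textit{Step 4: Proof of (b).} Let $p<d^*$, or let $p>d^*$ and assume \eqref{eq:M}. Steps 1--3 give a constant $C$, independent of $\P$, with
$$v(y,\rho_\delta)\ge v(y,\rho)-C\delta\Upsilon\qquad\text{for }y\in[y^\opt/2,2y^\opt].$$
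On this interval $\partial_y^2v(y,\rho)\gtrsim1/y^\opt$, by \eqref{eq:doubling} and since $\E_\Q[\tau(a)]\asymp1$. So at both endpoints $v(y,\rho)\ge V(0)+c_1y^\opt$, with $c_1>0$ independent of $\P$.

If $C\delta\Upsilon\le c_1y^\opt$, the convex function $v(\cdot,\rho_\delta)$ is at least $V(0)$ at both endpoints. At $y^\opt$ it is at most $V(0)$, by the convex order. Its minimum $V(\delta)$ is therefore attained in the interval, and $V(\delta)\ge V(0)-C\delta\Upsilon$.

\textit{Step 5: The exact constant.} For every $\psi\in W^{1,q}$, with $0/0=0$,
\begin{equation}\label{eq:lusin}
\ell^{-1}\big(\psi(X)-\psi(Z)-\langle\nabla\psi(X),X-Z\rangle\big)\to0\quad\text{in probability as }\delta\to0.
\end{equation}
Indeed, outside a set of arbitrarily small measure, $\psi$ and $\nabla\psi$ agree with a $C^1$ function and its gradient \cite[Section 6.6]{EG}. The $\rho_\delta$ are uniformly integrable, so $X$ and $Z$ avoid this set with high probability, and $\ell\to0$ in probability.

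Take $\kappa=y_\delta/y^\opt$, which tends to one. Then \eqref{eq:loss} gives $V(0)-V(\delta)\le\E[\Delta]$. Let $F_\kappa=H(\Phi^{-1}(\cdot)/\kappa)$, so that
$$\Delta\le F_\kappa(w(X))-F_\kappa(w(Z)).$$
We have $F_\kappa'\to F_1'$ locally uniformly, and $F_1'(w)\nabla w=\xi$. By \eqref{eq:lusin}, $\P(A^c)\to0$ and
$$\Theta:=\ell^{-1}\big(\Delta-\langle\xi(X),X-Z\rangle\big)^+\to0\quad\text{in probability}.$$
By Step 2, $\Theta^q1_A$ is uniformly integrable, so $\E[\ell\,\Theta1_A]=o(\delta)$. On $A^c$ we use \eqref{eq:bad} and $\E[|\xi|\,\ell1_{A^c}]=o(\delta)$. Altogether,
\begin{equation}\label{eq:subdiff}
V(0)-V(\delta)\le\E\big[\langle\xi(X),X-Z_\delta\rangle\big]+o(\delta)\le\Upsilon\delta+o(\delta).
\end{equation}
This concludes the proof.
\end{proof}

\subsection{Proof of the negative assertions}

\begin{proof}[Proof of Theorem \ref{thm:main}, negative assertions]
A baseline with $\Upsilon(\P)<\infty$ and \eqref{eq:blowup} violates both (a) and (b), so we construct one. Put $\omega(s)=s^{1/d-1}\tau(s)$ and $\alpha=1/q-1/d\ge0$, and define $a_0$ by $J(a_0)=x_0$. We build the function $a=\rho/y^\opt$ through $w=\Phi(a)$. Fix a small $\eps>0$.

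\textit{Step 1: One spike.} Take levels $0<k<\bar k$ with $\bar k/k$ large, and a cube of side $R$, which we call a cell. Define $r$ by $\bar kr^d=c_0kR^d$, with a small constant $c_0$ fixed in Step 4. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to one on the central ball of radius $r$ and zero outside the central ball of radius $R/4$. Linear or logarithmic interpolation gives
$$\int|\nabla\chi|^q\lesssim r^{d-q}\ \text{ if }q<d,\qquad\int|\nabla\chi|^q\lesssim\Big(\log\frac R{4r}\Big)^{1-d}\ \text{ if }q=d.$$
On the cell put $w=\Phi(k)+(\Phi(\bar k)-\Phi(k))\chi$. We claim that the levels can be chosen independently of $R$ so that
\begin{equation}\label{eq:cell}
\int_{\rm cell}|\nabla w|^q\lesssim\big(\eps\,\omega(k)(kR^d)^\alpha\big)^q.
\end{equation}

Let $q<d$ and suppose \eqref{eq:M} fails. Then $\omega$ is not almost increasing; for $\cD=\R$ this is because $\omega(s)\asymp s^{1/d-1}$. So for any $\beta\in(0,1)$ there are $k<\bar k$ with $\omega(\bar k)\le\beta\omega(k)$. After increasing $k$, we may assume that $k$ maximises $\omega$ on $[k,\bar k]$. By \eqref{eq:doubling}, $\omega(s)\le C(\bar k/s)^C\omega(\bar k)$ for $s\le\bar k$. Hence $\bar k/k\to\infty$ as $\beta\to0$, and
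$$\Phi(\bar k)-\Phi(k)=\int_k^{\bar k}\omega(s)s^{\alpha-1}ds\le\omega(k)\,\bar k^\alpha\int_0^1\big(1\wedge C\beta t^{-C}\big)\,t^{\alpha-1}dt.$$
The last integral is at most $\eps$ for small $\beta$. As $d-q=d\alpha q$, this gives \eqref{eq:cell}.

If $q=d$, then for the utilities in question $\omega$ is a multiple of a negative power of $s$. So $\Phi$ is bounded above. Take $k=a_0$ and $\bar k$ large. Then $R/r$ is large, and \eqref{eq:cell} holds again.

\textit{Step 2: An array of spikes.} Divide a cube of side $L$ into $N^d$ cells, so that $R=L/N$. Put
$$\Lambda=N^{d/q}\,\omega(k)(kR^d)^\alpha=N\,\omega(k)(kL^d)^\alpha.$$
In the concentric cube of side $2L$, interpolate $w$ from $\Phi(k)$ to the boundary value $\Phi(a_0)$. This adds $\lesssim L^{d-q}|\Phi(k)-\Phi(a_0)|^q$ to $\int|\nabla w|^q$, which is zero if $q=d$.

The values of $a$ stay in a compact subset of $(0,\infty)$ which does not depend on $L$ or $N$. Choose $L$ so small that the added term, and the integrals of $1$, $a$, $|J(a)|$ and $a|H(a)|$ over the larger cube, are at most $\eps$. If $q<d$, require also $\omega(k)(kL^d)^\alpha\le1$. Then choose $N$ such that $\Lambda\asymp\eps^{-1/2}$. By \eqref{eq:cell}, the integral of $|\nabla w|^q$ over the larger cube is $\lesssim\eps^{q/2}+\eps$.

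\textit{Step 3: The baseline.} Carry out Steps 1 and 2 with $\eps_i=4^{-i}\eps_0$, $i\ge1$, in disjoint cubes inside $\cS$ which avoid a fixed ball. Elsewhere put $J(a)=x_0+t\zeta$, where $\zeta\ge0$ is a fixed non-zero smooth function supported in that ball. For small $\eps_0$ there is $t=O(\eps_0)$ with $\E_\Q[J(a)]=x_0$.

Let $y^\opt=1/\E_\Q[a]\asymp1$ and $\rho=y^\opt a$. This defines a baseline with $f^\opt=J(a)$. The pieces of $w-\Phi(a_0)$ have disjoint supports, and by Poincar\'e's inequality their sum converges in $W^{1,q}$. Hence $\Upsilon(\P)$ is finite, and it tends to zero with $\eps_0$.

\textit{Step 4: Nature's move.} In each cell of the $i$-th array, lower $a$ from $\bar k$ to $\bar k/2$ on the ball of radius $r$. This removes mass $\asymp c_0kR^d$ from $a\,\Q$. Restore it by adding a constant to $a$ on the part of the cell outside the ball of radius $R/4$. We fix $c_0$, depending only on $d$ and $\Q$, so that the new level there is at most $2k$. Call the result $a'$, and put $\rho'=y^\opt a'$.

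Mass moves only within cells, so $\rho'\Q\in B_{\delta_i}(\P)$ for some $\delta_i\asymp(N^dkR^{d+p})^{1/p}$. As $N^dkR^d\le\eps_i$, we have $\delta_i\to0$. By \eqref{eq:weak}, convexity of $U$ and $\bar k\ge8k$,
\begin{align*}
V(0)-V(\delta_i)&\ge v(y^\opt,\rho)-v(y^\opt,\rho')\gtrsim N^dkR^d\,\big(H(\bar k/2)-H(2k)\big)\\
&\gtrsim N^dkR^d\,\omega(k)k^{-1/d}\asymp\Lambda\,\delta_i.
\end{align*}
Since $\Lambda\asymp\eps_i^{-1/2}\to\infty$, this proves \eqref{eq:blowup}.
\end{proof}

\subsection{The optimal payoff and its sensitivity}
Call a baseline \emph{regular} if $0<\Upsilon(\P)<\infty$ and one of the following holds: $p<d^*$; $p>d^*$ and \eqref{eq:M}; $p=d^*$ and $u'(x)=x^{-\gamma}$ with $\gamma\le d^*$; or $\rho$ lies between two positive constants.

\begin{theorem}\label{thm:payoff}
Let Assumption \ref{ass} hold and let $\P$ be regular. Then $(X-Z_\delta)/\delta\to T$ in $L^p(\P)$. Suppose in addition that $u$ is $C^3$ and that $\rho$ lies between two positive constants. Then for all $\zeta\in C^1(\cS)$ with $\E_\Q[\zeta/R_u(f^\opt)]=0$,
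$$\lim_{\delta\to0}\E_\Q\Big[\zeta\,\frac{f_\delta-f^\opt}\delta\Big]=-\E_\P\Big[\Big\langle\nabla\Big(\frac{\zeta}{\rho\,R_u(f^\opt)}\Big),T\Big\rangle\Big].$$
\end{theorem}

Since $\E_\Q[f_\delta-f^\opt]=0$, this determines the limit for every $\zeta\in C^1(\cS)$.

\begin{proof}
By \eqref{eq:subdiff} and Theorem \ref{thm:structure}(iii), $\E[\langle\xi,(X-Z_\delta)/\delta\rangle]\to\Upsilon(\P)$. The variables $(X-Z_\delta)/\delta$ lie in the unit ball of $L^p(\P)$, on which this functional attains its maximum $\Upsilon(\P)$ at $T$. Uniform convexity gives the first claim.

Under the additional assumptions, the convex order shows that $\rho_\delta$ obeys the same bounds as $\rho$. By \eqref{eq:haj}, the convergence \eqref{eq:lusin} then holds in $L^q(\P)$. Hence
\begin{equation}\label{eq:test}
\E_\Q[\psi\,(\rho_\delta-\rho)]=-\delta\,\E[\langle\nabla\psi,T\rangle]+o(\delta)\qquad\text{for all }\psi\in W^{1,q}.
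\end{equation}
For small $\delta$ all payoffs $f_\delta$ take values in one compact subset of $\cD$. Strong concavity, the first-order condition under $\P_\delta$, and \eqref{eq:test} with $\psi=u(f^\opt)$ give
$$c\,\|f_\delta-f^\opt\|_2^2\le V(\delta)-\E_{\P_\delta}[u(f^\opt)]=o(\delta)$$
for some $c>0$. As $\rho_\delta=y_\delta/u'(f_\delta)$ has mean one, also $|y_\delta-y^\opt|^2+\|\rho_\delta-\rho\|_2^2=o(\delta)$. Taylor's formula now gives, in $L^1(\Q)$,
$$f_\delta-f^\opt=\frac1{R_u(f^\opt)}\Big(\frac{\rho_\delta-\rho}\rho-\frac{y_\delta-y^\opt}{y^\opt}\Big)+o(\delta).$$
Multiply by $\zeta$, integrate, and apply \eqref{eq:test} with $\psi=\zeta/(\rho R_u(f^\opt))$.
\end{proof}

\section{Robust marginal utility pricing of untraded claims}\label{sec:davis}

We return to the setting of section \ref{sec:basedavis}. The ball $B_\delta(\bar\P)$ consists of laws on $\cS\times\mathcal Y$, with the Euclidean distance. Its first marginals form exactly $B_\delta(\P)$. As in \cite{HKS}, a marginal price is one at which the agent does not wish to trade the claim. We put $u=-\infty$ to the left of $\inf\cD$.

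\begin{definition}
A number $\pi$ is a \emph{robust marginal utility price} of $g$ if, for all $f\in\cA$ and $\eps\in\R$,
$$\inf_{\nu\in B_\delta(\bar\P)}\E_\nu\big[u\big(f(X)+\eps(g(X,Y)-\pi)\big)\big]\le V(\delta).$$
\end{definition}

\begin{theorem}\label{thm:davis}
Let Assumption \ref{ass} hold, let $\P$ be regular and let $g$ be continuous. For all small $\delta>0$ there is a unique robust marginal utility price,
$$\hat p(\delta)=\E_{\bar\P}\big[g(Z_\delta,Y)/\rho_\delta(Z_\delta)\big].$$
Suppose also that $\E_\P[u'(f^\opt)^q]<\infty$, and that $G$ is differentiable in its second argument with $\nabla_2G$ continuous on $\cS^2$. Then
$$\hat p'(0)=\E_\Q\big[\langle\nabla_2G(X,X),T(X)\rangle\big].$$
\end{theorem}

\begin{proof}
\textit{Step 1: Existence.} The law $\bar\nu$ of $(Z_\delta,Y)$ belongs to $B_\delta(\bar\P)$. Integrate
$$u\big(f+\eps(g-\pi)\big)\le u(f_\delta)+\frac{y_\delta}{\rho_\delta}\big(f-f_\delta+\eps(g-\pi)\big)$$
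against $\bar\nu$. For $\pi=\hat p(\delta)$ the right-hand side has integral at most $V(\delta)$.

\textit{Step 2: Uniqueness.} By Theorem \ref{thm:structure}(iii) and \eqref{eq:lambda}, we have $\lambda_\delta>0$ for small $\delta$. Then $W_p(\P,\P_\delta)=\delta$ by \eqref{eq:slack}.

Let $\pi$ be a robust marginal utility price. Consider the convex set of pairs $(f,\eps)\in\cA\times\R$ such that $f$ is continuous as an extended real function and $u(f+\eps(g-\pi))$ is bounded. By the minimax theorem there is $\nu\in B_\delta(\bar\P)$ under which every such pair has expected utility at most $V(\delta)$.

The first marginal of $\nu$ satisfies \eqref{eq:saddle}, so it equals $\P_\delta$. Moving $X$ alone thus uses the whole radius. An optimal coupling of $\bar\P$ and $\nu$ must therefore fix $Y$ and send $X$ to $Z_\delta$. Hence $\nu=\bar\nu$.

If $\cD=\R$, put $f^\eps=f_\delta$. Otherwise put $f^\eps=(1-\eps B/x_0)f_\delta+\eps B$, where $B=1+\sup|g-\pi|$. For small $\eps>0$ both pairs $(f^\eps,\pm\eps)$ belong to the convex set above. By concavity and monotone convergence, their expected utilities under $\bar\nu$ have right derivatives $\pm y_\delta(\hat p(\delta)-\pi)$ at $\eps=0$. Both derivatives are non-positive, so $\pi=\hat p(\delta)$.

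\textit{Step 3: The derivative.} Write $Z=Z_\delta$. It is a function of $X$ and has law $\rho_\delta\Q$. Therefore
$$\frac{\hat p(\delta)-\hat p(0)}\delta=\E\Big[\frac{G(Z,X)-G(Z,Z)}{\delta\,\rho_\delta(Z)}\Big].$$
By Theorem \ref{thm:payoff} and continuity of $\nabla_2G$,
$$\delta^{-1}\big(G(Z,X)-G(Z,Z)\big)\to\langle\nabla_2G(X,X),T\rangle\quad\text{in }L^p(\P).$$
Theorem \ref{thm:structure}(ii) and Lusin's theorem give $\rho_\delta(Z)\to\rho(X)$ in probability. The convex order gives
$$\E[\rho_\delta(Z)^{-q}]=\E_\Q[\rho_\delta^{1-q}]\le\E_\Q[\rho^{1-q}]=\E[\rho(X)^{-q}],$$
which is finite because $1/\rho=u'(f^\opt)/y^\opt$. Hence $1/\rho_\delta(Z)\to1/\rho(X)$ in $L^q(\P)$, and H\"older's inequality concludes the proof.
\end{proof}

\medskip
\noindent\emph{Typographical correction.} In the last display of the proof of Lemma \ref{lem:key}, the factor in front of the second integral should read $\lambda^{1-q}$.

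\end{document}
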